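# Bottleneck Bounds on the Eigenstate Entanglement Entropy of Number-Conserving Quadratic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random quadratic Hamiltonians, the eigenstate entanglement entropy has a closed-form average and a variance of order one. We determine how closely a system with few bonds across the entanglement cut can reproduce this behavior. Consider a number-conserving quadratic Hamiltonian on $L$ sites at fixed subsystem fraction $f$, and let $b$ bound both the rank of the hopping across the cut and the single-particle degeneracies. We prove that a volume law forces the variance to be at least of order $L/b$, and that the average always misses the random-matrix value by at least order $L/b$. We construct chains that attain both orders. For open nearest-neighbor chains cut at one bond, we show that at small $f$ three quarters of the deviation of translationally invariant fermions is unavoidable, although some inhomogeneous chains do deviate less.

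***Introduction.*** The entanglement entropy of highly excited eigenstates is commonly compared with that of random states. The benchmark for interacting systems is Page's average [1,2]. Its counterpart for free fermions was put forward by Łydżba, Rigol, and Vidmar [3]. We ask how far that benchmark can be extended toward Hamiltonians with spatial structure.

Let $\hat H=\sum_{i,j=1}^L H_{ij}\hat f_i^\dagger\hat f_j$. Divide the sites into a subsystem A with $L_A=fL$ sites, $0<f\le 1/2$, and its complement B. We fix any orthonormal single-particle eigenbasis, and by eigenstates we mean the $2^L$ Slater determinants built from it. The von Neumann entropy of A is $S$. An overline denotes the uniform average over eigenstates, and $\operatorname{Var}S=\overline{S^2}-\bar S^2$. The volume-law coefficient is $c=\bar S/(L_A\ln2)$.

The prediction of Ref. [3] for random $H$, as in the quadratic Sachdev-Ye-Kitaev (SYK2) model [4], is

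$$\mathcal S=L\,[f\ln2-f-(1-f)\ln(1-f)].\tag{1}$$

It has since been derived for Haar-random Gaussian states, for which the variance is of order one [2,5,6]. A theorem of Kunisky [7] implies that it also holds, to leading order, when the matrix elements of the projector onto A in the energy basis are nearly as flat as possible.

Less is known about local models. For translationally invariant fermions, numerics give $c=0.5378(1)$ at $f=1/2$, against $0.5573$ from Eq. (1), and the expansions at small $f$ differ [8,9]. Their variance was proved to be $O(L)$ and found numerically to be extensive [8]. Reference [3] observed a similar deviation in the Aubry-André chain and attributed both deviations to localization in quasimomentum space. In the three-dimensional Anderson model, numerics show a correction to Eq. (1) that grows with system size [10]. The closest general results that we know are inequalities for low moments of random subframes [11] and a constant deviation from the maximal entropy in local spin chains [12]. Neither gives a gap to Eq. (1).

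We show that one integer forces such deviations. Let $b$ be an upper bound on both

- the rank of the block $H_{BA}$, which is at most the number of bonds crossing the cut, and
- the degeneracy of every single-particle level.

Let $\nu$ be the quantum variance of the particle number in A, averaged over eigenstates. Our main results, valid for every such Hamiltonian and every $L$, are

$$\operatorname{Var}S\ \ge\ \frac{\nu^3}{4bL^2}\ \ge\ \frac{c^6f^3}{256}\,\frac Lb,\tag{2}$$

$$\mathcal S-\bar S\ \ge\ \frac{f^3(1-f)^3}{170}\,\frac Lb.\tag{3}$$

Nothing is assumed about the sizes of the hoppings or of the level spacings. In particular, no sequence of models with bounded $b$ has the volume-law coefficient of Eq. (1), whatever its structure in quasimomentum space.

The order $L/b$ is optimal at fixed $f$. For all integers $b\ge1$, $m\ge2b$, and $\ell\ge1$, we construct a chain with $L=m\ell$ and $f=b/m$. It has hopping range at most $m$, a nondegenerate spectrum, and $\operatorname{rank}H_{BA}\le b$, and it satisfies

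$$\operatorname{Var}S\le Cf\frac Lb,\qquad \mathcal S-\bar S\le Cf\frac Lb.\tag{4}$$

Here and below, $C$ and the constants in $O(\cdot)$ are absolute. We then sharpen Eq. (3) for open nearest-neighbor chains at small $f$, and construct such chains that are more entangled than translationally invariant fermions.

***Derivation of Eqs. (2) and (3).*** We work in the energy basis, where the single-particle Hamiltonian is $E=\operatorname{diag}(\varepsilon_q)$. The site kets of A form the columns of an $L\times L_A$ isometry $V$, with range $\mathcal A$. An eigenstate is labeled by $s\in\{\pm1\}^L$, with $s_q=1$ for occupied levels. Its correlation matrix is $J=V^\dagger\operatorname{diag}(s)V$, and [8,13]

$$S=L_A\ln2-\sum_{n\ge1}\frac{\operatorname{Tr}J^{2n}}{2n(2n-1)}.\tag{5}$$

For a real diagonal matrix $t$, let $\Phi(t)=\ln\det(V^\dagger e^tV)$, and let

$$P(t)=e^{t/2}V(V^\dagger e^tV)^{-1}V^\dagger e^{t/2}$$

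be the orthogonal projector onto $e^{t/2}\mathcal A$. Differentiation gives, for $p\ne q$,

$$\partial_q\Phi=P_{qq},\qquad \partial_p\partial_q\Phi=-|P_{pq}|^2,\qquad \partial_q^2\Phi=P_{qq}(1-P_{qq})=\sum_{p\ne q}|P_{pq}|^2.\tag{6}$$

Since $\dim(\mathcal A+E\mathcal A)\le L_A+b$ and $e^{t/2}$ commutes with $E$, the matrix $(1-P)EP$ has rank at most $b$. Hence $\operatorname{rank}[E,P(t)]\le2b$ for every $t$.

The central step is that this low rank prevents the entries of $P(t)$ from being flat. Let $w_{pq}$ be the average of $|P_{pq}(t)|^2$ over any probability distribution of $t$, and let $\Omega=\sum_{p\ne q}w_{pq}$. We claim that

$$\sum_{p\ne q}w_{pq}^2\ \ge\ \frac{4\,\Omega^3}{27\,bL^2}.\tag{7}$$

The difficulty is that the levels may cluster on arbitrarily many scales. We handle this with test functions balanced against the spectrum, in the spirit of Hersch [14]. The balancing is the radial isotropic position of Barthe and Forster [15], whose short proof we include. The use of rational functions with a low-rank commutator is familiar from the theory of displacement rank [16].

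Set $k=1+\lfloor\Omega/(3b)\rfloor$. If $k=1$, then $\Omega<3b$, and Eq. (7) follows from the Cauchy-Schwarz bound $\Omega^2/L^2$. Otherwise $k\le2\Omega/(3b)\le L/(6b)$, because $\Omega\le L/4$. For $y\in\mathbb R^L$, define

$$a_q=(1,\varepsilon_q,\dots,\varepsilon_q^{k-1})^T,\qquad G=\sum_qe^{y_q}a_qa_q^T,\qquad \Psi(y)=\ln\det G-\frac kL\sum_qy_q.$$

Number the levels in order of energy, and consider the $L$ cyclic shifts $I$ of the set $\{\lfloor jL/k\rfloor:1\le j\le k\}$. Each contains $k$ distinct energies, since its indices are at least $b$ apart. The Cauchy-Binet and Vandermonde formulas therefore give $\ln\det G\ge\text{const}+\sum_{q\in I}y_q$. Averaging over the shifts shows that $\Psi$ is bounded below, so its gradient takes arbitrarily small values.

Now $\partial_q\Psi=\Pi_{qq}-k/L$, where $\Pi_{pq}=e^{(y_p+y_q)/2}a_p^TG^{-1}a_q$ is a projector of rank $k$. Thus, for any $\eta>0$, we can choose $y$ so that the unit vectors $u_q\propto G^{-1/2}a_q$ obey

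$$\sum_{p,q}(u_p\cdot u_q)^2=\sum_{p,q}\frac{\Pi_{pq}^2}{\Pi_{pp}\Pi_{qq}}\le(1+\eta)\frac{L^2}k.\tag{8}$$

The components of $G^{-1/2}a_q$ are real polynomials $\pi_j(\varepsilon_q)$ of degree less than $k$. Their sum of squares is positive on the real line, so it equals $|\rho|^2$ there for a complex polynomial $\rho$ of degree less than $k$. The vector $\varphi_q=(\pi_j(\varepsilon_q)/\rho(\varepsilon_q))_j$ equals $u_q$ up to a phase. Define the isometry $U|q\rangle=|q\rangle\otimes\varphi_q$ and the operator

$$Y=UP-(P\otimes1)U.$$

Replacing $P$ by $P-1/2$ leaves $Y$ unchanged, so $\|Y\|\le1$.

Suppose a vector $\chi$ satisfies $[E,P]E^i\chi=0$ for $0\le i\le k-2$. Then $g(E)P\chi=Pg(E)\chi$ for every polynomial $g$ of degree less than $k$. Taking $g=\rho$ and $g=\pi_j$ shows that $Y\rho(E)\chi=0$. We imposed at most $2b(k-1)$ linear conditions, and $\rho(E)$ is invertible. Hence $\operatorname{rank}Y\le2b(k-1)$, and

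$$\sum_{p\ne q}|P_{pq}|^2\|\varphi_p-\varphi_q\|^2=\operatorname{Tr}Y^\dagger Y\le2b(k-1)\le\tfrac23\Omega.$$

The vectors $\varphi_q$ do not depend on $t$, so we can average this inequality. Using $\|\varphi_p-\varphi_q\|^2\ge2-2|u_p\cdot u_q|$, we obtain $\sum_{p\ne q}w_{pq}|u_p\cdot u_q|\ge2\Omega/3$. The Cauchy-Schwarz inequality and Eq. (8), with $\eta\to0$, give $\sum_{p\ne q}w_{pq}^2\ge4\Omega^2k/(9L^2)$. Since $k\ge\Omega/(3b)$, this proves Eq. (7).

Next we connect $P(t)$ to the entropy. For $0<x<1$, put $x=\tanh\tau$ and

$$F_x(s)=\ln\det(1+xJ)=\Phi(\tau s)-L_A\ln\cosh\tau.$$

When only $t_p$ varies, the Sherman-Morrison formula gives, for some $a\in[0,1]$,

$$P_{pp}=\frac{ae^{t_p}}{1-a+ae^{t_p}},\qquad |P_{pq}|^2\propto g(t_p)=\frac{e^{t_p}}{(1-a+ae^{t_p})^2}\quad(q\ne p).\tag{9}$$

The ratio $g(\tau)/g(-\tau)$ lies in $[e^{-2\tau},e^{2\tau}]$. Therefore

$$\int_{-\tau}^{\tau}g=2\sinh\tau\,\sqrt{g(\tau)g(-\tau)}\ \ge\ x\,[g(\tau)+g(-\tau)].$$

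By Eq. (6), $-\sum_{s_p,s_q}s_ps_qF_x$ is the integral of $|P_{pq}|^2$ over $(t_p,t_q)\in[-\tau,\tau]^2$. Applying the last inequality in each variable yields

$$-\overline{s_ps_qF_x}\ \ge\ x^2\,\overline{|P_{pq}(\tau s)|^2}\qquad(p\ne q).\tag{10}$$

We can now bound the variance. Equation (5) is equivalent to

$$S(s)=L_A\ln2+\frac12\int_0^1[F_x(s)+F_x(-s)]\frac{dx}{x^2}.\tag{11}$$

Hence $-\overline{s_ps_qS}\ge w_{pq}$, where $w_{pq}=\int_0^1\overline{|P_{pq}(\tau s)|^2}\,dx$. At $t=0$,

$$\sum_qP_{qq}(1-P_{qq})=\overline{\operatorname{Tr}(1-J^2)}=4\nu.$$

Along $t=\tau s$, Eq. (6) gives $|dP_{qq}/d\tau|\le2P_{qq}(1-P_{qq})$. Each term of the sum thus retains at least a fraction $e^{-2\tau}=(1-x)/(1+x)$ of its initial value. Integrating over $x$ gives $\Omega\ge4(2\ln2-1)\nu$. The functions $s_ps_q$ with $p<q$ are orthonormal and have zero mean, so Bessel's inequality and Eq. (7) give

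$$\operatorname{Var}S\ge\frac12\sum_{p\ne q}w_{pq}^2\ge\frac{128(2\ln2-1)^3}{27}\frac{\nu^3}{bL^2}\ge\frac{\nu^3}{4bL^2}.$$

The binary entropy obeys the standard bound $h(p)\le2\ln2\,\sqrt{p(1-p)}$. It follows that $\bar S\le2\ln2\,\sqrt{L_A\nu}$, or $\nu\ge c^2L_A/4$. This completes the proof of Eq. (2).

For the average, we use the cavity method of random matrix theory and keep its error term exactly. Let

$$\theta_q=\tfrac12\big(F_x|_{s_q=1}-F_x|_{s_q=-1}\big).$$

It is independent of $s_q$, and it lies in $[0,\tau]$ by Eq. (6). As a function of a real variable $s_q$, the determinant $\det(1+xJ)$ is affine, and hence proportional to $1+s_q\tanh\theta_q$. At $s_q=\pm1$ we therefore have

$$\frac{xP_{qq}(\tau s)}{1+xs_q}=\frac{\partial F_x}{\partial s_q}=\sinh\theta_q\cosh\theta_q-s_q\sinh^2\theta_q.$$

The average of $P_{qq}$ over $s_q$ is thus $\alpha(\theta_q)$, where $\alpha(\theta)=x^{-1}\sinh\theta\cosh\theta-\sinh^2\theta$.

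Let $\langle\cdot\rangle$ denote the average over both $s$ and $q$. The identities $\operatorname{Tr}P=L_A$ and $x\partial_xF_x=\sum_qs_q\,\partial F_x/\partial s_q$ give

$$\langle\alpha\rangle=f,\qquad \langle\sinh^2\theta\rangle=T(x)\equiv\frac1L\sum_{n\ge1}x^{2n}\,\overline{\operatorname{Tr}J^{2n}}.$$

In particular, $\langle\sinh\theta\cosh\theta\rangle=x(f+T)$. With $\theta'$ an independent copy of $\theta$, this implies

$$x^2\Gamma\equiv T(1+T)-x^2(f+T)^2=\tfrac12\langle\sinh^2(\theta-\theta')\rangle\ge\langle\theta^2\rangle-\langle\theta\rangle^2.\tag{12}$$

We apply Bessel's inequality to each $\theta_q$, noting that $\overline{s_p\theta_q}=\overline{s_ps_qF_x}$ for $p\ne q$. Equations (10) and (7), now at fixed $x$, give

$$\Gamma\ge\frac{4x^2}{27b}\,\langle P_{qq}(1-P_{qq})\rangle^3.\tag{13}$$

Let $v_\pm$ be the values of $P_{qq}(1-P_{qq})$ at $s_q=\pm1$. By Eq. (9),

$$4\alpha(1-\alpha)=v_++v_-+2\cosh\tau\,\sqrt{v_+v_-}\le2\cosh\tau\,(v_++v_-).$$

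Moreover, $0<\alpha'(\theta)=\cosh(2\theta-\tau)/\sinh\tau\le1/x$ on $[0,\tau]$, so Eq. (12) bounds the variance of $\alpha$ by $\Gamma$. Writing $\gamma=f(1-f)$, we obtain $\langle P_{qq}(1-P_{qq})\rangle\ge\sqrt{1-x^2}\,(\gamma-\Gamma)$. Equation (13) becomes

$$\Gamma\ge\frac\kappa b(\gamma-\Gamma)^3,\qquad \kappa=\frac4{27}x^2(1-x^2)^{3/2}<\frac1{36}.$$

If $\Gamma<\kappa\gamma^3/b$, then $\Gamma<\gamma/576$. In all cases, therefore,

$$\Gamma\ge0.99\,\kappa\gamma^3/b.\tag{14}$$

Let $T_0\ge0$ solve $T_0(1+T_0)=x^2(f+T_0)^2$. Subtracting this from the definition of $\Gamma$ gives

$$(T-T_0)\,[1-2fx^2+(1-x^2)(T+T_0)]=x^2\Gamma.$$

Both $T$ and $T_0$ are at most $fx^2/(1-x^2)$, because $\|J\|\le1$ and $T_0\le x^2(f+T_0)$. The bracket thus lies in $(0,1]$, and $T-T_0\ge x^2\Gamma$.

By Eq. (5), $\bar S/L=f\ln2-\int_0^1(1-x)x^{-2}T\,dx$. The substitution $x=y/[f+(1-f)y^2]$ gives $T_0=y^2/(1-y^2)$ and

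$$\int_0^1\frac{1-x}{x^2}T_0\,dx=\int_0^{f/(1-f)}\Big[1-f+\frac{2f-1}{1+y}-\frac{2\gamma y}{f+(1-f)y^2}\Big]dy=f+(1-f)\ln(1-f).$$

So $T_0$ reproduces Eq. (1), and Eq. (14) yields

$$\frac{\mathcal S-\bar S}L\ge\int_0^1(1-x)\Gamma\,dx\ge0.99\cdot\frac4{27}\Big(\frac\pi{32}-\frac2{35}\Big)\frac{\gamma^3}b>\frac{\gamma^3}{170\,b}.$$

This is Eq. (3).

***Wires attached to a random dot.*** To prove Eq. (4), we need many independent random systems that share the same few bonds across the cut. Let $X$ be any $m$-site Hamiltonian with nondegenerate spectrum and a chosen subsystem. Attach a uniform wire to each of its sites:

$$H=K_\ell\otimes1+\delta\,|1\rangle\langle1|\otimes X.\tag{15}$$

Here $K_\ell$ is the open $\ell$-site chain with unit hoppings. Subsystem A consists of the wires attached to the subsystem of $X$, so $H_{BA}$ and $X_{BA}$ have the same rank. List the sites of A in order of decreasing distance from the dot, followed by those of B in order of increasing distance. This makes $H$ a chain with hopping range at most $m$.

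Let $\xi_j$ and $|j\rangle$ be the eigenvalues and eigenkets of $X$. The eigenkets of $H$ are $|n;\delta\xi_j\rangle\otimes|j\rangle$, where $|n;\zeta\rangle$ are those of $K_\ell+\zeta|1\rangle\langle1|$. The eigenvalues of the latter matrix are simple and strictly increasing in $\zeta$, so $H$ is nondegenerate for small $\delta>0$. As $\delta\to0$, the correlation matrix tends to a direct sum over $n$ of correlation matrices of $X$ with independent occupations. Hence

$$\bar S_H\to\ell\,\bar S_X,\qquad \operatorname{Var}S_H\to\ell\operatorname{Var}S_X.\tag{16}$$

We now give $X$ a subsystem of $b$ sites and Haar-distributed eigenvectors, as in the SYK2 model. For an eigenstate with $N$ particles and $b\le N\le m-b$, the Haar average of $S$ is [2] (see also Ref. [6], Proposition 2)

$$m\psi(m+1)-(m-b)\psi(m-b+1)-b-\frac bm\big[(m-N)\psi(m-N)+N\psi(N+1)\big],$$

where $\psi$ is the digamma function. The Haar average is invariant under $N\to m-N$ and under $N\leftrightarrow b$. For every $N$ it therefore equals $m\sigma(f,n)+O(1)$, where $n=\min(N,m-N)/m$, the function $\sigma$ is symmetric, and

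$$\sigma(f,n)=fh(n)-f-(1-f)\ln(1-f)\qquad(f\le n).$$

The derivative $\partial_n\sigma$ equals $f\ln[(1-n)/n]$ for $n>f$ and $h(f)+\ln(1-n)$ for $n<f$. In both cases it lies in $[0,1-2n]$. The Haar average thus differs from $\mathcal S_X=m\sigma(f,1/2)$ by at most $(N-m/2)^2/m+O(1)$. This quantity has bounded mean square over the binomial distribution of $N$.

The Haar fluctuations are also bounded. The entropy is a sum of $-r^2\ln r^2$ over the singular values $r$ of the $b\times N$ and $b\times(m-N)$ blocks of the eigenvector matrix. This function is $2$-Lipschitz on $[0,1]$, so $S$ is $4\sqrt b$-Lipschitz in the Hilbert-Schmidt norm. A $\Lambda$-Lipschitz function on $U(m)$ has Haar variance at most $C\Lambda^2/m$ [17].

It follows that the Haar average of $\overline{(S-\mathcal S_X)^2}$ is at most $C$. We fix eigenvectors that obey this bound and take $\delta$ small in Eq. (16). Since $\ell=fL/b$, this proves Eq. (4). For large $b$ these chains have $c>1/2$, so Eqs. (2) and (3) are attained simultaneously, up to factors that depend only on $f$.

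***Short-range lattices.*** Consider an open or periodic chain with hopping range $R$, in which all hoppings at distance $R$ are nonzero, and let A be an interval. An eigenvector that vanishes on $2R$ consecutive sites vanishes everywhere, so we may take $b=2R$. The deviation from Eq. (1) is then extensive for every potential. For the Aubry-André model, this proves the deviation inferred numerically in Ref. [3].

In any model, changing one occupation changes $J$ by a rank-one matrix. By eigenvalue interlacing, $S$ changes by at most $\ln2$, and the Efron-Stein inequality gives $\operatorname{Var}S\le L(\ln2)^2/4$. Together with Eq. (2), this shows that, at fixed $R$ and $f$, each of these chains has a variance of order exactly $L$ whenever it obeys a volume law.

On a $d$-dimensional cube with nonzero nearest-neighbor hoppings, with A a box, the same reasoning allows $b=2dL^{1-1/d}$. The correction to Eq. (1) is then at least of order $L^{1/d}$, and so is the variance if there is a volume law. This is consistent with the growing correction seen in Ref. [10].

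***Nearest-neighbor chains.*** In this section, an *open chain* has nonzero nearest-neighbor hoppings, an arbitrary potential, and A equal to its first $L_A$ sites. Any nondegenerate Hamiltonian with rank-one $H_{BA}$ can be brought to this form. One tridiagonalizes $H_{AA}$ and $H_{BB}$ starting from the two coupled vectors, which does not change $S$. Any vanishing hoppings are then made nonzero, at an arbitrarily small cost in $S$.

Let $P=P(0)$, $d_q=P_{qq}$, $M_{pq}=|P_{pq}|^2$, and $Q=\operatorname{Tr}M^2$. Averaging over the signs gives

$$\overline{\operatorname{Tr}J^2}=\sum_qd_q^2,\qquad \overline{\operatorname{Tr}J^4}=2\,d^TMd+Q-2\sum_qd_q^4.\tag{17}$$

Write $d_q=f+e_q$, so that $\sum_qe_q=0$. The matrix $M$ is positive semidefinite with row sums $d_q$, which implies $d^TMd\ge f^3L$. Separating the cases $d_q\ge3f$ and $d_q<3f$ shows that $d_q^4\le\frac94e_q^2+81f^4$. We truncate Eq. (5) after $n=2$ and compare with $\mathcal S=L_A\ln2-L[f^2/2+f^3/6+O(f^4)]$. The net coefficient of $\sum_qe_q^2$ is $\frac12-\frac38>0$, so

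$$\mathcal S-\bar S\ge Q/12-Cf^4L.$$

In an open chain the hoppings can be taken real. The $i$th component of an eigenvector is its first component times a polynomial of degree $i-1$ in the energy, so $\operatorname{rank}M\le2L_A-1$. The trace-rank argument of Welch [18] gives $Q\ge(\operatorname{Tr}M)^2/(2L_A)\ge f^3L/2$. Every open chain therefore obeys

$$\mathcal S-\bar S\ge\big(f^3/24-Cf^4\big)L.\tag{18}$$

When all $d_q=f$, the truncation is accurate. For Hermitian matrices $B_q$, the noncommutative Khintchine inequality [19] states that $\overline{\operatorname{Tr}(\sum_qs_qB_q)^6}\le15\operatorname{Tr}(\sum_qB_q^2)^3$. Here it gives $\overline{\operatorname{Tr}J^6}\le15f^4L$, which also bounds all higher even moments. Thus

$$\mathcal S-\bar S=Q/12+O(f^4L)\qquad\text{if all }d_q=f.\tag{19}$$

Plane waves on a ring have $Q=(2L_A^3+L_A)/(3L^2)$. Their deviation per site is therefore $f^3/18+O(f^4)$ in the thermodynamic limit, in agreement with Refs. [8,9]. By Eq. (18), three quarters of this leading term is present in every open chain.

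The translationally invariant value is nevertheless not the optimum. In the Supplemental Material we construct arbitrarily long open chains with

$$\mathcal S-\bar S\le(0.0552f^3+Cf^4)L\qquad\text{for }f=5/n,\ \ n=10,11,\dots,\tag{20}$$

and others with

$$c>0.539\qquad\text{for }f=1/2.\tag{21}$$

Since $0.0552<1/18$, the first family has a strictly larger volume-law coefficient than translationally invariant fermions for all large $n$. The second exceeds the value $0.5378(1)$ of Ref. [8]. We prove Eq. (21), but the value with which it is compared is known only numerically.

***Summary.*** For number-conserving free fermions at fixed subsystem fraction, a bound $b$ on the rank across the cut and on the degeneracies forces a deviation of order at least $L/b$ from the random-matrix average. Given a volume law, it forces a variance of at least the same order. Wires attached to a random dot attain both orders, so a diverging hopping range allows a chain to reach the coefficient in Eq. (1), while bounded $b$ does not. Number conservation cannot simply be dropped: pairing each Majorana mode of A with one in B gives $S=L_A\ln2$ throughout an eigenbasis. We have not determined the best constants, the exact maximum of $c$ over nearest-neighbor chains, or whether nearest-neighbor models in $d>1$ attain the order $L^{1/d}$.

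## Supplemental Material

***Derivation of Eq. (20).*** Let $a=1/\sqrt2$. Label $m=2n$ levels by the pairs $(w,z)$ with

$$w^n=1,\qquad z^2=\frac{w+a}{1+aw}.$$

The values of $z$ are distinct points on the unit circle. Define distinct real energies by $z=\zeta(\varepsilon-i)/(\varepsilon+i)$, where $\zeta$ is any other point on the circle. Let $\mathcal A$ be spanned by the ten orthonormal vectors $w^j/\sqrt m$ and $zw^j/\sqrt m$, with $0\le j\le4$.

Since $w=(z^2-a)/(1-az^2)$, this space consists of $(1-az^2)^{-4}$ times the polynomials in $z$ of degree at most nine. Equivalently, it consists of one fixed function times the polynomials in $\varepsilon$ of degree at most nine. Hence $\dim(\mathcal A+E\mathcal A)=11$. In an orthonormal basis adapted to $\mathcal A$, the matrix $E$ becomes a nondegenerate Hamiltonian $X$ with rank-one coupling across the cut.

The projector onto $\mathcal A$ has entries $(1+z\bar z')D(w\bar w')/m$, where $D(w)=1+w+\dots+w^4$ and the bar here denotes complex conjugation. Its diagonal is $f=5/n$. Summing over the signs of $z$ and $z'$ gives

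$$Q=\frac4{m^4}\sum_{w,w'}|D(w\bar w')|^4\,\big[6+2\operatorname{Re}(z^2\bar z'^2)\big].$$

The Fourier coefficients $D_j$ of $|D|^4$, for $|j|=0,\dots,8$, are $85,80,68,52,35,20,10,4,1$. The $j$th Taylor coefficient of $(w+a)/(1+aw)$ has squared modulus $2^{-j-1}$. Sampling at the $n$th roots of unity changes its Fourier coefficients with $|j|\le8$ by $O(2^{-n/2})$. Therefore

$$m^2Q=6\cdot85+\sum_{j=0}^82^{-j}D_j+O(2^{-n/2})=661.503\ldots+O(2^{-n/2}).$$

Since $f^3m=1000/m^2$, Eq. (19) gives a deviation per site of at most $0.05513f^3+Cf^4$. Attaching wires as in Eq. (15) and tridiagonalizing proves Eq. (20).

***Derivation of Eq. (21).*** We use a mirror-symmetric system with a geometric spectrum, a relative of the rainbow chain [20]. Let $x_i=(-4)^i$ for $1\le i\le n$, and let $K_+=\operatorname{diag}(x_i)$. The sets $\{x_i\}$ and $\{-x_i\}$ interlace strictly, so the residues of $\prod_l(z+x_l)/(z-x_l)$ all have the same sign. Let $\chi_i^2$ be their absolute values. For the appropriate sign, $K_-=K_+\pm\chi\chi^T$ then has spectrum $\{-x_i\}$. We take

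$$H=\frac12\begin{pmatrix}K_++K_-&K_+-K_-\\K_+-K_-&K_++K_-\end{pmatrix},$$

with A the first block. It is nondegenerate and $H_{BA}$ has rank one, so it can be turned into an open chain. Its even and odd eigenvectors are given by those of $K_+$ and $K_-$.

Let $O$ be the orthogonal matrix of eigenvectors of $K_-$. Exchanging the roles of $K_\pm$ shows that the squared components of $\chi$ in that basis are again $\chi_j^2$. Taking matrix elements of $K_--K_+$ gives

$$O_{ij}^2=\frac{\chi_i^2\chi_j^2}{(x_i+x_j)^2}=\frac{4g_ig_j}{[2^{|i-j|}+(-2)^{-|i-j|}]^2},\qquad g_i=\prod_{l\ne i}\frac{1+(-4)^{-|i-l|}}{1-(-4)^{-|i-l|}}.$$

The $g_i$ are bounded and tend to a constant away from the ends. As $n\to\infty$, the bulk values of $O_{ij}^2$ thus tend to $\mu_{i-j}$, with uniform exponential decay, where

$$\mu_k\propto[2^{|k|}+(-2)^{-|k|}]^{-2},\qquad\sum_{k\in\mathbb Z}\mu_k=1.$$

Numerically, $\mu_0,\dots,\mu_5\simeq0.19346,\ 0.34394,\ 0.04284,\ 0.01248,\ 0.00300,\ 0.00076$.

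The correlation matrix is $J=(D_++Z)/2$, where $Z=OD_-O^T$ and $D_\pm$ are independent diagonal sign matrices. Reversing $D_-$ sends $J^2$ to $1-J^2$. Pairing these two states in Eq. (11) shows that $c=\langle\mathcal G(z)\rangle$, where

$$\mathcal G(z)=1+\frac1{4\ln2}\int_0^1\ln(1-x^2+x^4z)\,\frac{dx}{x^2}.$$

The average is now over eigenstates and over the eigenvalues $z\in[0,1/4]$ of

$$J^2(1-J^2)=\frac{2-W^2-W^{-2}}{16},\qquad W=D_+Z.$$

With $\beta_j=\overline{\operatorname{Tr}W^{2j}}/n$, we have $\langle z\rangle=(1-\beta_1)/8$ and $\langle z^2\rangle=(3-4\beta_1+\beta_2)/128$.

Since $\mathcal G'''>0$, the function $\mathcal G$ lies above the quadratic that meets it at $z=0$ and is tangent to it at $z=1/5$. The needed values follow from

$$\mathcal G\big(\lambda^2(1-\lambda^2)\big)=\frac1{2\ln2}\Big[h\Big(\frac{1+\lambda}2\Big)+h\Big(\frac{1+\sqrt{1-\lambda^2}}2\Big)\Big].$$

They are $\mathcal G(0)=1/2$, $\mathcal G(1/5)\simeq0.58669$, and $\mathcal G'(1/5)\simeq0.29694$. Hence $\mathcal G(z)\ge\frac12+0.5698z-0.683z^2$, and

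$$c\ge\frac12+0.5698\,\frac{1-\beta_1}8-0.683\,\frac{3-4\beta_1+\beta_2}{128}.\tag{22}$$

The right side decreases with both $\beta_1$ and $\beta_2$.

Averaging over the signs gives $n\beta_1=\sum_{i,j}O_{ij}^4$. For $\beta_2$, the average over $D_+$ gives, as in Eq. (17),

$$n\beta_2=\sum_{i,k}\overline{2Z_{ii}Z_{kk}Z_{ik}^2+Z_{ik}^4}-2\sum_i\overline{Z_{ii}^4}.$$

Define $N_{ik}=\sum_jO_{ij}^2O_{kj}^2$, $T_{ik}=\sum_jO_{ij}^3O_{kj}$, and $R_{ik}=\sum_jO_{ij}^4O_{kj}^4$. The average over $D_-$ gives

$$\overline{Z_{ii}Z_{kk}Z_{ik}^2}=N_{ik}^2+2T_{ik}T_{ki}-2R_{ik},\qquad\overline{Z_{ik}^4}=3N_{ik}^2-2R_{ik}.$$

Orthogonality of $O$ implies $\sum_{i,k}T_{ik}T_{ki}\le\sum_{i,k}T_{ik}^2=\sum_{i,j}O_{ij}^6$. Thus $\beta_1\to\sum_k\mu_k^2$, and

$$\limsup_{n\to\infty}\beta_2\le5\sum_k(\mu*\mu)_k^2+4\sum_k\mu_k^3+4\sum_k\mu_k^4-12\Big(\sum_k\mu_k^2\Big)^2,$$

where $*$ denotes convolution. These geometrically convergent sums are

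$$\sum_k\mu_k^2\simeq0.27802,\qquad\sum_k\mu_k^3\simeq0.08877,\qquad\sum_k\mu_k^4\simeq0.02939,\qquad\sum_k(\mu*\mu)_k^2\simeq0.17518.$$

For large $n$ we therefore have $\beta_1<0.2781$ and $\beta_2<0.422$. Equation (22) then gives $c>0.53909$, which proves Eq. (21).
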